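# Must a Transformer Parse to Predict Masked Words?

Claude

*Autonomous unpublished manuscript*

## Abstract

On text generated by a probabilistic context-free grammar (PCFG), the Inside-Outside algorithm minimizes the masked language modeling (MLM) loss. This fact has been offered as the reason why parse trees can be probed from masked language models. Yet known transformer implementations of the algorithm have depth that grows with the sentence. We ask: (a) How many layers does low MLM loss actually take? (b) Can some grammar force every low-loss model to parse the whole sentence?

We prove that for every PCFG, every masking rate in $(0,1)$ and every $\varepsilon>0$, a transformer with **two attention layers, one head per layer, and width polylogarithmic in the sentence length** comes within $\varepsilon$ of the Inside-Outside loss. We assume nothing about ambiguity, recursion or mixing. Two layers are necessary. Our predictor is computable in $\mathsf{AC}^0$, and on some grammars no probe of its embeddings identifies constituents better than chance. With a single mask per sentence, no comparable result holds at any constant depth unless $\mathsf{TC}^0=\mathsf{NC}^1$.

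## 1 Introduction

Simple probes recover a good deal of syntax from BERT-like models (Hewitt and Manning, 2019). Zhao et al. (2023) proposed an explanation. If text comes from a PCFG, the Inside-Outside algorithm (Baker, 1979) is the optimal masked-word predictor, and a transformer can execute it. Minimizing the MLM loss might therefore push a model towards parsing.

For a grammar with $N$ non-terminals and sentences of length $L$, their construction has $2L-1$ layers, $N$ heads per layer and width about $2NL$. In their experiments, however, three layers gave about the same perplexity as twelve, while one layer was worse. They left open how so few layers can be enough. Later constructions reach logarithmic depth, either with polynomially many padding tokens (Jerad et al., 2026) or for balanced grammars (Zhou et al., 2026).

> *(Qs 1): How many layers and heads does near-optimal MLM loss require on an arbitrary PCFG?*

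There are two reasons to expect the answer to grow with $L$. Parsing is $\mathsf{NC}^1$-hard, so it is believed to be beyond constant-depth transformers. Moreover, a PCFG can make most words depend on distant partners whose locations are set by the hidden tree, so no local window suffices. If finding these partners required the tree, low loss would certify parsing.

> *(Qs 2): Is there a PCFG on which low MLM loss requires a computation as hard as parsing?*

### 1.1 This paper

The answer to Qs 1 is two layers with one head each, at polylogarithmic width (Theorem 3.1). One layer fails even at nearly linear width (Theorem 3.3). The width in Theorem 3.1 is quasi-polynomial in the size of the grammar. If width linear in $L$ is allowed, as in Zhao et al. (2023), all dependences become polynomial. The depth then remains independent of $L$ and is doubly logarithmic in the size of the grammar (Theorem 3.2).

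The answer to Qs 2 is no, at every fixed masking rate and accuracy. The two-layer model reads the block of $O(\log L)$ words around the mask, retrieves one more block, and consults a table. This can be done in $\mathsf{AC}^0$, whereas parsing cannot, even on average (Theorem 4.1). Random masking is essential: with only one masked word, prediction can be $\mathsf{NC}^1$-hard.

| | Task | Grammars | Layers | Size |
|---|---|---|---|---|
| Zhao et al. (2023) | exact marginals | all | $2L-1$ | $N$ heads, width $2NL+1$ |
| Jerad et al. (2026) | recognition | all | $O(\log L)$ | $\mathrm{poly}(L)$ padding |
| Theorem 3.1 | MLM loss within $\varepsilon$ | all | $2$ | one head, width $\mathrm{polylog}(L)$ |

## 2 Preliminaries

### 2.1 Attention

We consider encoder-only transformers. The input at a position is the sum of a word embedding and a position embedding, passed through a feed-forward module. Each *layer* consists of softmax attention with a residual connection, followed by a feed-forward module. A linear map and a softmax produce the prediction.

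A feed-forward module is a position-wise ReLU network whose number of hidden layers is bounded by an absolute constant. Allowing only one hidden layer per module multiplies our depths by a constant, with the extra attention modules idle. The *width* is the largest dimension of an embedding or hidden layer. We omit layer normalization.

### 2.2 PCFG and masked language modeling

A PCFG $\mathcal G$ has $N$ non-terminals and vocabulary $[n]$, with $n\ge2$. In-terminals have rules $A\to BC$, and pre-terminals have rules $A\to c$ with $c\in[n]$. Fix a length $L\ge 8$ that has positive probability. A derivation and its sentence $w$ are drawn from $\mathcal G$ conditioned on length exactly $L$.

The masked set $M$ contains each position independently with probability $\rho\in(0,1)$, for instance $\rho=0.15$. A predictor sees the masked sentence and outputs distributions $q_i$ on $[n]$. Its loss per masked word is
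$$\mathrm{Loss}(q)=\frac1{\rho L}\,\mathbb E\sum_{i\in M}-\log q_i(w_i).$$
The minimum, written $h(\rho)$, is attained by the Inside-Outside algorithm (Zhao et al., 2023, Theorem 3.3). The excess $\mathrm{Loss}(q)-h(\rho)$ is the average KL divergence between that algorithm's predictions and $q$.

Logarithms are natural. For a target accuracy $\varepsilon\in(0,1/2]$, put
$$\sigma=\rho(1-\rho),\qquad \kappa=\frac{\log(2nN)}{\varepsilon\sigma}.$$

### 2.3 Probing and circuits

A *probe* is an arbitrary function of the embeddings, meaning the outputs of the feed-forward modules, at a constant number of specified positions.

All circuit classes are non-uniform and of polynomial size. $\mathsf{AC}^0$ allows constant depth and unbounded fan-in, $\mathsf{TC}^0$ adds threshold gates, and $\mathsf{NC}^1$ allows logarithmic depth and bounded fan-in. Constant-depth log-precision transformers lie in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023).

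## 3 Masked-Word Prediction using Shallow Transformers

### 3.1 Two layers suffice for every PCFG

**Theorem 3.1 (Two layers).** *For every $\mathcal G,L,\rho,\varepsilon$, there is a transformer with two layers, one head per layer and width $(\log L)^{\kappa^{O(1)}}$ whose loss is at most $h(\rho)+\varepsilon$. The implied constant is absolute, and the parameters have magnitude polynomial in $L$ and the width.*

*Moreover, for fixed $\mathcal G,\rho,\varepsilon$, every Boolean probe of this model is an $\mathsf{AC}^0$ function of the input.*

*Proof sketch.* There are four ingredients. The full proof is in Appendices A.1–A.5.

**First ingredient: small independent pieces.** Every derivation can be cut into pieces $A\Rightarrow^* uBv$ whose *arms* $u,v$ are shorter than $k$. The two arms may be far apart. Given a *skeleton* recording the labels and the arm lengths, the pieces are independent. A predictor that knew the skeleton would need to read only two arms.

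**Second ingredient: validation in place of parsing.** The model does not infer the skeleton. It treats a few visible words as if they were masked, and selects the local explanation that predicts them best. Because the mask is random, this explanation also predicts the masked words well, whether or not it is the true one. Hiding the extra words costs little, because $h$ is continuous in the masking rate, uniformly over all lengths and all grammars of a given size.

**Third ingredient: sharing the pointer.** Naming a distant arm takes $\log L$ bits, too many to validate on a short piece. But pieces never cross, so neighboring pieces almost always have their distant arms in the same block. A group of $\Theta(\log L)$ words can share one pointer to a block. A pointer inside that block takes only $O(\log\log L)$ bits, so $k=O(\log\log L)$ suffices.

**Fourth ingredient: retrieval by an inner product.** There are only $\mathrm{polylog}(L)$ strings of length $k$. A group's query counts the strings it contains, and a block's key records how well it explains each possible string. Local explanations need not fit together into a tree. The best total score is therefore the inner product of the query and the key, and one head finds the best block. ∎

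### 3.2 Towards polynomial size

The tables in Theorem 3.1 can be replaced by a parallel inside computation on each candidate piece.

**Theorem 3.2 (Polynomial size).** *For every $\mathcal G,L,\rho,\varepsilon$, there is a transformer with $O(\log\kappa)$ layers, one head per layer and width $L\cdot(nN\kappa)^{O(1)}$ whose loss is at most $h(\rho)+\varepsilon$.*

At a fixed masking rate, the depth is $O(\log\log(2nN)+\log(1/\varepsilon))$. The proof is in Appendix A.6.

### 3.3 One layer does not suffice

**Theorem 3.3 (One layer).** *There is a PCFG with three words such that the following holds for every fixed $\rho$. Consider one-layer transformers with $n_h$ heads, width $d$ and parameters of magnitude at most $2^p$, where $p\ge1$. If $n_hd\,(p+\log L)=o(L)$, their loss is at least*
$$h(\rho)+\tfrac18(1-\rho)\log 2-o(1).$$

The grammar generates palindromes with a random center. A one-layer model must form its query before it knows where the center is. The proof is in Appendix A.7.

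## 4 Low Loss without Parsing Information

Theorem 3.1 places near-optimal masked-word prediction in $\mathsf{AC}^0$ for all grammars. Parsing and single-mask prediction behave differently, even on the grammar's own sentences.

**Theorem 4.1.** *There is an unambiguous PCFG with 60 words in which each span $[1,j]$, $2\le j<L$, is a constituent with probability $1/2$, and for which the following hold. Let $\xi>0$ be any constant.*

1. *For fixed $\rho,\varepsilon$, no probe of the model in Theorem 3.1 decides whether such a span is a constituent with accuracy above $1/2+o(1)$.*
2. *Unless $\mathsf{TC}^0=\mathsf{NC}^1$, no $\mathsf{TC}^0$ family outputs binary parse trees with expected unlabelled F1 at least $1/2+\xi$ for all large $L$.*
3. *When exactly one uniformly random word is masked, the optimal loss is $\log2$. Unless $\mathsf{TC}^0=\mathsf{NC}^1$, no $\mathsf{TC}^0$ family has loss at most $\log 60-\xi$ for all large $L$.*

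The proof, in Appendix B, applies standard facts about group products. Its role is to show that Theorem 3.1 cannot be obtained by speeding up a parser, and that the masking rate matters. Inside-Outside is optimal both for one mask and for 15% masking, but only the first objective can force a hard global computation.

## 5 Related Works

**Transformers and grammars.** Zhao et al. (2023) posed the questions studied here. Yao et al. (2021) treat bounded-depth Dyck languages, and Liu et al. (2023) treat automata. Zhou et al. (2026) and Nandakumar et al. (2026) give constructions for non-recursive grammars, with depth proportional to that of the grammar. Jerad et al. (2026) recognize all context-free languages with looping and padding. These works ask for correctness on every input. We ask for small expected loss, which is what pre-training optimizes. Allen-Zhu and Li (2023) and Parley (2026) find traces of chart parsing in trained models. Our results concern what the objective forces, and do not contradict these findings.

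**Prediction without inference.** The closest result in spirit is that of Sharan et al. (2018): short windows give near-optimal average next-word prediction for every hidden Markov model. Windows do not suffice for PCFGs, and their chain-rule argument does not directly control the loss at a fixed masking rate. We use its analogue from coding theory, the area theorem (Ashikhmin et al., 2004). Cutting trees into pieces with one hole is classical in parallel computation (Brent, 1974; Valiant et al., 1983). Our retrieval step resembles an induction head (Olsson et al., 2022).

**Lower bounds.** Theorem 3.3 adapts the communication method for one-layer transformers (Sanford et al., 2023, 2024; Peng et al., 2024) to a setting in which the two parties hold correlated inputs.

## 6 Conclusion

At any fixed masking rate and accuracy, two attention layers are necessary and sufficient for narrow transformers to match the Inside-Outside loss on all PCFGs. Knowledge of short fragments and a single retrieval step account for all but $\varepsilon$ of what the objective rewards. An explanation of global parsing in masked language models must therefore rest on the remaining loss, on tighter size constraints, or on training dynamics.

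## Limitation

The exponents in our bounds are large, and the results say nothing quantitative about sentences of 25 words. We prove that the models exist, not that training finds them, and they depend on $L$. Their tables encode inside probabilities of short fragments, so local syntax is still used. The guarantee is an average over words, so rare long-range dependencies may be missed. We do not treat auto-regressive models.

# Appendix

## A Missing Proofs in Section 3

### A.1 Cutting a derivation into independent pieces

Fix an integer $k\le L$. Split $[L]$ into consecutive *cells* of length $k$, the last possibly shorter. The first position of each cell is an *anchor*, so there are $a=\lceil L/k\rceil\le 2L/k$ anchors.

View a derivation as a binary tree whose leaves are the pre-terminals. A node is *branching* if both of its children cover an anchor. There are $a-1$ branching nodes.

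- The *bottom* nodes are the branching nodes and the anchor leaves.
- The *top* nodes are the root and the children of branching nodes.

From a top node, repeatedly move to the unique child that covers an anchor, stopping at the first bottom node, possibly after zero steps. This matches the $2a-1$ top nodes with the $2a-1$ bottom nodes.

Each matched pair defines a *piece*, consisting of the positions covered by the top node but not by the bottom node. These form a left *arm* and a right *arm*, each a possibly empty interval. The *type* of the piece is $(A,B,\ell_1,\ell_2)$, which lists the top label, the bottom label and the two arm lengths. The *skeleton* $Z$ consists of the shape of the binary tree formed by the bottom nodes, together with the types of all pieces. It determines the location of every arm.

Let $P_{A,B,\ell_1,\ell_2}$ be the distribution on pairs $(u,v)\in[n]^{\ell_1}\times[n]^{\ell_2}$ proportional to the total probability of partial derivation trees $A\Rightarrow^*uBv$.

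**Lemma A.1.**

(a) *The anchors and the nonempty arms partition $[L]$ into at most $5a$ intervals. Each arm lies in one cell and is shorter than $k$.*

(b) *Pieces do not cross: no two pieces have nonempty arms $I,J$ and $I',J'$ in the order $I<I'<J<J'$.*

(c) $H(Z)\le (8L/k)\log(2Nk)$.

(d) *Given $Z$, the contents of the pieces and of the anchors are mutually independent. A piece of type $(A,B,\ell_1,\ell_2)$ has law $P_{A,B,\ell_1,\ell_2}$.*

*Proof.* (a) The span of a top node consists of its two arms and the span of its bottom node. The latter is an anchor or the union of the spans of two top nodes. Induction from the root gives the partition, which has at most $2(2a-1)+a$ parts. An arm contains no anchor, which gives the second claim.

(b) This is clear if the two top nodes have disjoint spans. Otherwise one top node lies strictly below the other. Its parent is branching, and so lies at or below the bottom node of the upper piece. The lower piece therefore lies between the arms of the upper piece.

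(c) There are at most $4^a$ shapes and at most $(Nk)^2$ types for each piece. Hence $H(Z)\le 4a\log(2Nk)$.

(d) Fix a possible skeleton $z$. A derivation with skeleton $z$ decomposes into one partial derivation of the prescribed type for each piece and one word for each anchor. Conversely, gluing any such choices along $z$ gives the top and bottom nodes the spans that $z$ prescribes, so the result has skeleton $z$. Its probability is the product of the probabilities of the choices and of the rules at the branching nodes. Those rules are fixed by $z$. ∎

### A.2 The optimal loss is continuous in the masking rate

Let $Y$ be any function of the derivation. For $\nu\in[0,1]$, define
$$h_Y(\nu)=\frac1L\sum_{i=1}^L\mathbb E_V\,H(w_i\mid w_V,Y),$$
where $V$ contains each position other than $i$ independently with probability $1-\nu$. For constant $Y$ this is $h(\nu)$. Conditioning reduces entropy, so $h_Y$ is nondecreasing and $h_Y\le h$.

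**Lemma A.2.** *If $0\le\nu<\nu+\delta\le1$, then $h(\nu)\le h_Y(\nu+\delta)+H(Y)/(\delta L)$.*

*Proof.* Give the positions independent uniform times in $[0,1]$, and expand $H(w\mid Y)$ by the chain rule in decreasing order of time. Given that $i$ has time $\nu$, each other position precedes it independently with probability $1-\nu$. This yields the area theorem, $\int_0^1h_Y=H(w\mid Y)/L$. Therefore
$$\delta\big(h(\nu)-h_Y(\nu+\delta)\big)\le\int_\nu^{\nu+\delta}(h-h_Y)\le\int_0^1(h-h_Y)=\frac{I(w;Y)}L\le\frac{H(Y)}L.\qquad∎$$

**Lemma A.3.** *There is an absolute constant $c_0>0$ such that $\delta=c_0\kappa^{-4}$ satisfies $\rho+2\delta<1$ and $h(\rho+\delta)\le h(\rho)+\varepsilon$.*

*Proof.* The first claim holds for $c_0<1/2$, because $1/\kappa\le1-\rho$.

Let $m=\lceil\delta^{-4/3}\rceil$. Let $Y$ be the skeleton for cell length $m$, or a constant if $m>L$. By Lemma A.1(d), the quantity $H(w_i\mid w_V,Y=y)\in[0,\log n]$ depends on $V$ only through at most $2m$ positions.

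The KL divergence of $\mathrm{Bernoulli}(\rho+2\delta)$ from $\mathrm{Bernoulli}(\rho)$ is at most $4\delta^2/\sigma$. By Pinsker's inequality, the two laws of $V$ on these positions are within total variation distance $2\delta\sqrt{m/\sigma}$. Lemmas A.2 and A.1(c), together with $h_Y(\rho)\le h(\rho)$, now give
$$h(\rho+\delta)\le h_Y(\rho+2\delta)+\frac{8\log(2Nm)}{\delta m}\le h(\rho)+2\delta\sqrt{\frac m\sigma}\log n+\frac{8\log(2Nm)}{\delta m}.$$
The last two terms are $O\big(\delta^{1/3}(\varepsilon\kappa+\log(1/\delta))\big)=O(\delta^{1/3}\varepsilon\kappa+\delta^{1/4})$. Since $\kappa\ge1/\varepsilon$, this is $O(c_0^{1/4}\varepsilon)$, which is at most $\varepsilon$ for small $c_0$. ∎

### A.3 The predictor

**Scales.** Take $\delta$ from Lemma A.3 and set
$$\Lambda=\log(n/\varepsilon),\qquad r=\lceil\Lambda/\varepsilon\rceil,\qquad \tau=\big\lceil(\Lambda/(\varepsilon\delta\sigma))^2\big\rceil .$$
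All three lie between $1$ and $\kappa^{O(1)}$. For a parameter $T\ge\log L$, put
$$s=\lceil 8\tau\log(2Nr\tau T)\rceil,\qquad k=rs,\qquad g=k\lceil\tau T/k\rceil,\qquad b=rg .$$
Partition $[L]$ into consecutive *windows*, *cells*, *groups* and *blocks*, of lengths $s$, $k$, $g$ and $b$ respectively. The four partitions are nested, and the last part of each may be shorter. We will use
$$g\ge\tau\log L,\qquad s\ge\tau\log(2Nb).\tag{1}$$
For the second inequality, let $X=2Nr\tau T\ge4$. Then $s\le16X^2$ and $b\le2r^2\tau Ts$, so $2Nb\le16X^4\le X^8$.

**Hidden positions.** Fix a set $R\subseteq[L]$ of *reserved* positions. A position is *hidden* if it lies in $U=M\cup R$. It is *held out* if it lies in $R\setminus M$. The predictor knows the held-out words but uses them only for scoring.

**Experts.** An *expert* $e$ for a window $W$ consists of:

- two labels $A,B$;
- a nonempty interval $I$ inside the cell of $W$;
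- a possibly empty interval $J\subseteq[L]$ shorter than $k$;
- one bit saying whether $I$ plays the left or the right arm.

The expert treats the contents of $I$ and $J$ as a sample from the corresponding $P_{A,B,\ell_1,\ell_2}$. For a hidden $i\in W\cap I$, it computes the conditional law $P$ of the word at $i$ given the non-hidden words of the two arms. If $i\notin I$ or this law is undefined, it takes $P$ to be uniform. It predicts $(1-\varepsilon)P+\varepsilon/n$.

Let $\lambda_i(e)\in[0,\Lambda]$ be the log loss of this prediction on $w_i$. It depends on the masks only through $U$. The *score* of $e$ is any integer within $2$ of $\sum_{i\in W\cap(R\setminus M)}\lambda_i(e)$.

**Selection.** Let $G$ be a group in block $D_0$. An *assignment* for $G$ chooses one block $D$ and, for each window of $G$, an expert whose interval $J$ lies in $D_0$ or in $D$. The predictor takes an assignment of minimum total score and uses its experts at the masked positions of $G$.

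### A.4 The loss of the predictor

Let $Z$ be the skeleton for cell length $k$, and let $n_b=\lceil L/b\rceil$ be the number of blocks. If the arms of a piece are nonempty and lie in different blocks, call the block containing one arm the *target* of the other arm. A group is *mixed* if it contains arms with two different targets.

**Lemma A.4.** *Mixed groups cover at most $8L/r$ positions.*

*Proof.* If $n_b=1$ there are no targets, so assume $n_b\ge2$. Then $n_b\le2L/b$. Join two blocks when they contain the two arms of some piece. By Lemma A.1(b), the edges do not cross when the blocks are placed in order on a circle. The graph is therefore outerplanar and has at most $2n_b$ edges.

List from left to right the arms in a block $D$ that have a target. We claim that arms with equal targets are consecutive in this list. Let $I_1<I_2<I_3$ be in the list, with partner arms $J_1,J_2,J_3$, and suppose $J_1,J_3\subseteq D'$. By symmetry, assume $D'$ lies to the right of $D$. Non-crossing forces $J_3<J_1$. It also forces $J_2$ to lie between $I_1$ and $J_1$, but not between $I_3$ and $J_3$. So $J_2$ lies in $D$ or in $D'$. Since $I_2$ has a target, that target is $D'$.

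The target thus changes at most $\deg D$ times along the list, and each mixed group contains such a change. There are at most $\sum_D\deg D\le4n_b$ mixed groups, and they cover at most $4n_bg\le8L/r$ positions. ∎

**Proposition A.5.** *If $k\le L$, there is a set $R$ for which the predictor has loss at most $h(\rho)+32\varepsilon$.*

*Proof.* Let $R$ contain each position independently with probability $\delta$. It suffices to bound the loss on average over $R$. Each position is then hidden independently with probability $\rho'=\rho+\delta(1-\rho)$.

*Step 1: a reference assignment.* Call a window *good* if it lies inside one arm and its group is not mixed. This depends only on $Z$. A window that does not lie inside an arm contains an anchor or the first position of an arm. By Lemma A.1(a), such windows cover at most $5as\le10L/r$ positions. With Lemma A.4, at most $18L/r$ positions lie outside good windows.

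Define an assignment $f_G^*$ for each group, as a function of $Z$. If $G$ has exactly one target, choose that block, and otherwise choose $D_0$. Give each good window the expert describing its true piece, which this choice of block permits. Give the other windows arbitrary permitted experts.

Condition on $Z=z$ and on $i\in M$, where $i$ lies in a good window. The set $V$ of non-hidden positions contains each other position independently with probability $1-\rho'$. By Lemma A.1(d), the expert's law $P$ is exactly the law of $w_i$ given $w_V$ and $Z=z$. Smoothing adds at most $-\log(1-\varepsilon)\le2\varepsilon$ to the loss. Every other position costs at most $\Lambda$. By Lemma A.3, the loss of the reference assignments is at most
$$h_Z(\rho')+2\varepsilon+18\Lambda/r\le h(\rho+\delta)+20\varepsilon\le h(\rho)+21\varepsilon.\tag{2}$$

*Step 2: counting assignments.* Let $F_G$ be the set of assignments for $G$. Given $D$, a window has at most $N^2\cdot k^2\cdot2bk\cdot2\le(2Nb)^4$ permitted experts. There are at most $2L/s$ windows. If $n_b=1$, the block $D$ is forced. Otherwise there are at most $2L/g$ groups, each with at most $L$ choices of $D$. By (1),
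$$\sum_G\log|F_G|\le\frac{2L\log L}g+\frac{8L\log(2Nb)}s\le\frac{10L}\tau.\tag{3}$$

*Step 3: validation.* Condition on the derivation and on $U$. This fixes $f_G^*$. It also fixes the losses $\lambda_i(f)$ for every assignment $f$ and every $i\in G\cap U$. The indicators $m_i=\mathbf 1[i\in M]$, for $i\in U$, are independent with mean $\pi=\rho/\rho'$, and $1-\pi\ge\delta(1-\rho)$. With sums over $i\in G\cap U$, define
$$\mathrm{Test}(f)=\sum m_i\lambda_i(f),\qquad \mathrm{Val}(f)=\sum(1-m_i)\lambda_i(f),$$
$$E(f)=(1-\pi)\,\mathrm{Test}(f)-\pi\,\mathrm{Val}(f)=\sum(m_i-\pi)\lambda_i(f).$$
By Hoeffding's lemma, each $E(f)$ is centered and sub-Gaussian with variance proxy $|G|\Lambda^2/4$. Hence
$$\mathbb E\max_{f\in F_G}E(f)\le\Lambda\sqrt{|G|\log|F_G|/2}.$$

Let $\hat f_G$ be the selected assignment, and let $\omega_G$ be the number of windows in $G$. Since $\hat f_G$ minimizes the total score, $\mathrm{Val}(\hat f_G)\le\mathrm{Val}(f_G^*)+4\omega_G$. Also $\mathbb E\,E(f_G^*)=0$. Thus
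$$(1-\pi)\,\mathbb E\big[\mathrm{Test}(\hat f_G)-\mathrm{Test}(f^*_G)\big]\le\Lambda\sqrt{|G|\log|F_G|/2}+4\omega_G .$$
Sum over the groups, apply the Cauchy–Schwarz inequality with (3), and divide by $(1-\pi)\rho L$. The loss of the predictor exceeds that of the reference assignments by at most
$$\frac1{\delta\sigma}\Big(\Lambda\sqrt{5/\tau}+\frac8s\Big)\le(\sqrt5+8)\varepsilon\le11\varepsilon .$$
Together with (2), this proves the proposition. ∎

### A.5 Proof of Theorem 3.1

Dividing $\varepsilon$ by a constant multiplies $\kappa$ by a constant, so it suffices to reach loss $h(\rho)+O(\varepsilon)$. Take $T=\log L$, which gives
$$k\le\kappa^{O(1)}\log\log L,\qquad b\le\kappa^{O(1)}\log L .$$
Define scores by rounding down, so that they lie in $\{0,\dots,k\}$. When $k\le L$, take $R$ from Proposition A.5.

On Boolean inputs, a single ReLU with affine maps computes an AND or an OR of any number of literals exactly. Two ReLUs map all values below one threshold to $0$ and all values above a larger threshold to $1$.

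**Token embeddings.** The *symbol* at a position is its input token together with the bit saying whether it is reserved. There are $2n+2$ symbols. Let $D(i)$ be the index of the block of $i$. The position embedding holds $1$, $D(i)$, $D(i)^2$, the reserved bit, and the one-hot offset of $i$ in its block. The initial feed-forward module adds the one-hot encoding of the pair (offset, symbol).

**Layer 1: reading the block.** Let $\zeta=\log(4bL)$. The head has score $-\zeta(D(i)-D(j))^2$, which is bilinear in the position embeddings. Its value is the encoding of (offset, symbol), written to fresh coordinates. A pair that occurs in the block of $i$ receives weight at least $1/(2b)$. Any other pair receives at most $Le^{-\zeta}=1/(4b)$. After thresholding, each position holds the exact contents of its block.

If $L<k$, this is the whole input. A table of size $n^{O(k)}$ then outputs the smoothed optimal prediction, and we are done. Assume from now on that $k\le L$.

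**Queries and keys.** The *pattern* $x$ of a window is the string of symbols in its cell, together with the index of the window in the cell. The *template* $\theta$ of an expert consists of its labels, its side bit, the offsets of $I$ in the cell, and the string $y_\theta$ of symbols on $J$. There are $N^2n^{O(k)}$ patterns and templates. An expert's predictions and its score $c(x,\theta)$ depend only on $(x,\theta)$.

For a block $D$, let
$$\varphi_D(x)=\min\{c(x,\theta): y_\theta\text{ occurs in }D\}.$$
The set is nonempty because the empty string always occurs. For a group $G$ in block $D_0$, define vectors indexed by the pairs $(x,t)$ with $0\le t\le k$:
$$\mathbf q_G(x,t)=\#\{\text{windows of }G\text{ with pattern }x\}\cdot\mathbf 1[\varphi_{D_0}(x)=t],\qquad \mathbf k_D(x,t)=\min\{t,\varphi_D(x)\}.$$
Writing $x_W$ for the pattern of $W$, we have
$$\langle\mathbf q_G,\mathbf k_D\rangle=\sum_{W\subseteq G}\min\{\varphi_{D_0}(x_W),\varphi_D(x_W)\}.\tag{4}$$
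This is exactly the least total score of an assignment that uses $D$.

The predicate $\varphi_D(x)\le t$ is an OR, over templates and locations, of ANDs of bits describing $D$. The entries of $\mathbf q_G$ and $\mathbf k_D$ are sums of constant-depth Boolean combinations of these predicates, the block contents and the offset. So the feed-forward module of layer 1 can compute, at each position, the query of its group and the key of its block.

**Layer 2: retrieval.** At a position in group $G$, the head gives position $j$ the score
$$-\zeta\big(L\,\langle\mathbf q_G,\mathbf k_{D(j)}\rangle+D(j)\big).$$
Its value is the Boolean encoding of the contents of block $D(j)$, written to fresh coordinates. Let $\hat D$ be the first block minimizing (4). Positions in $\hat D$ have equal scores and equal values, and every other score is lower by at least $\zeta$. Each output coordinate is therefore within $1/4$ of the encoding of $\hat D$, and thresholding makes it exact.

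**Output.** For each pattern $x$, order the templates by $c(x,\cdot)$, breaking ties in a fixed way. The last feed-forward module has one unit for each triple ($x$, $\theta$, offset). The unit fires when the position has this offset, its window has pattern $x$, and $\theta$ is the first template whose string occurs in $D_0$ or $\hat D$. This is a constant-depth Boolean computation, and exactly one unit fires. The final linear map stores the corresponding log-probabilities.

The model thus computes the predictor exactly. Its width is $(Nbn^k)^{O(1)}=(\log L)^{\kappa^{O(1)}}$, and all parameters have magnitude polynomial in $L$ and the width.

**Membership in $\mathsf{AC}^0$.** Let each feed-forward module discard the raw attention output after thresholding. The embeddings at $i$ are then determined by $i$ and the contents of $D_0$ and $\hat D$.

For fixed $\mathcal G,\rho,\varepsilon$, a block is described by $O(\log L)$ bits. Any Boolean function of a constant number of blocks therefore has a DNF of size $\mathrm{poly}(L)$. The event $\hat D=D$ is an AND, over all blocks $D'$, of functions of $(D_0,D,D')$. A Boolean probe is an OR, over the polynomially many choices of retrieved blocks at its positions, of an AND of such events with one further DNF. ∎

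### A.6 Proof of Theorem 3.2

If the width bound in Theorem 3.1 is at most $L$, use that model. Otherwise $\log L\le\kappa^{O(1)}$. In that case take $T=L$, so that there is a single block and $k\le\kappa^{O(1)}$.

Layer 1 copies the whole input to every position as before, using $O(nL)$ coordinates. All later attention modules are idle. Each position evaluates the $O(N^2k^3L)$ experts of its window in parallel.

**Evaluating an expert.** We use the balancing argument of Valiant et al. (1983). Lay out the left arm, one place for the hole, and the right arm, for at most $2k$ places in total. Each place of an arm allows either one specified word or all words.

For intervals $S'\subseteq S$, define two quantities.

- $\alpha(A,S)$ is the total probability of derivations from $A$ of an allowed string on $S$. It is zero if $S$ contains the hole. Its *size* is $|S|$.
- $\gamma(A,S;B,S')$ is the total probability of partial derivations from $A$ that leave one $B$ unexpanded over $S'$ and yield allowed words on $S\setminus S'$. Its *size* is $|S\setminus S'|$.

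Each probability $P(c)$ computed by the expert is a ratio of two values of $\gamma$, obtained by allowing only $c$, or all words, at the predicted place. The values $\alpha$ of size $1$ and $\gamma$ of size $0$ are immediate.

A tree counted by an $\alpha$ of size $t\ge2$ has a unique lowest node covering more than $t/2$ places. Splitting there writes $\alpha$ as a sum of products of a rule probability, one $\gamma$ and two $\alpha$'s, all of size at most $t/2$.

A tree counted by a $\gamma$ of size $t\ge1$ has a unique lowest node on the path to $B$ that covers more than $t/2$ places outside $S'$. Splitting there writes $\gamma$ as a sum of products of a rule probability, two $\gamma$'s of size at most $t/2$, and one $\alpha$ of size at most $t$.

All values are therefore obtained in $O(\log k)$ rounds. Each round consists of $\mathrm{poly}(N,k)$ sums of $\mathrm{poly}(N,k)$ such products.

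**Arithmetic with ReLUs.** Store the logarithm of each value as a multiple of $\eta=k^{-C}$, with a Boolean flag for zero. Products become sums. A sum of polynomially many terms is computed in constant depth as follows.

1. Find the largest unflagged logarithm by pairwise comparisons. On the grid, $\mathbf 1[x\ge y]=(\mathrm{ReLU}(x-y+\eta)-\mathrm{ReLU}(x-y))/\eta$. A bounded number can be multiplied by a bit using ReLUs with a large bias.
2. Subtract the maximum and exponentiate by a table. The table rounds to an inverse-polynomial grid and returns zero below a cutoff. Flagged terms contribute zero.
3. Add the results, take the logarithm by a table, and add back the maximum.

Each table has polynomially many entries, and is computed exactly by a piecewise linear function with one hidden layer. In one round the error is at most tripled and increases by $O(\eta)$. The final error is thus $k^{O(1)}\eta$, with an exponent independent of $C$. For large $C$, one more table gives each smoothed log-probability to within $\varepsilon/k$. Summing over the held-out words and rounding gives a valid score.

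**Selection.** Scores take $O(k)$ values, so the experts of minimum score can be marked with $O(k)$ units per expert. If $z_e$ is the mark of expert $e$, then $\mathrm{ReLU}(z_e-\sum_{e'<e}z_{e'})$ selects the first of them. Output its log-probabilities. By Proposition A.5, the loss is $h(\rho)+O(\varepsilon)$ for a suitable $R$.

If $L<k$, apply the same computation to $\alpha(\mathrm{Root},[L])$ and output the smoothed optimal prediction. In both cases the depth is $O(\log k)=O(\log\kappa)$ and the width is $L(nN\kappa)^{O(1)}$. ∎

### A.7 Proof of Theorem 3.3

**The grammar.** The words are $0$, $1$ and $\square$, each with its own pre-terminal $X_c\to c$. For $c\in\{0,1\}$, the remaining rules and their probabilities are
$$\mathrm{Root}\to X_\square\,\mathrm{Root}\ (\tfrac12),\quad \mathrm{Root}\to X_\square A\ (\tfrac12),\quad A\to X_cB_c\ (\tfrac18),\quad A\to X_cX_c\ (\tfrac38),\quad B_c\to AX_c\ (1).$$
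For $u\in\{0,1\}^t$, the sentence $\square^{L-2t}uu^{\mathrm{rev}}$ has probability $3\cdot2^{-L-t}$. Given the length, $t$ is therefore uniform on $\{1,\dots,\lfloor(L-1)/2\rfloor\}$, and $u$ is uniform given $t$.

Given $t$, a masked bit is determined unless its mirror image is also masked. So $h_t(\nu)=\nu\log2\cdot\mathbb E[2t]/L$. Lemma A.2 with $\delta=L^{-1/2}$ gives
$$h(\rho)\le h_t(\rho)+o(1).\tag{5}$$

Let $J$ be the last $\lfloor L/4\rfloor$ positions. Call a pair $(i,t)$ *far* if $t\ge|J|$ and the mirror position $i'=2(L-t)+1-i$ lies in $J$. In that case $i$ lies in $u$, so $i\notin J$. Far pairs make up a fraction $1/8-o(1)$ of all pairs.

**A short summary of $J$.** Fix a masked position $i\notin J$. Its queries do not depend on the sentence. For each head, record the logarithm of the sum of the exponentiated scores over $J$, and the attention-weighted mean of the values over $J$.

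The head's output is a convex combination of this mean and the corresponding mean outside $J$. The coefficient is a logistic function of the difference between the two log-sums. The recorded numbers have magnitude $2^{O(p+\log L)}$, and the output log-probabilities are $2^{O(p+\log L)}$-Lipschitz in them.

Rounding the recorded numbers therefore gives a message $Y_i$ of $O(n_hd(p+\log L))=o(L)$ bits, which depends only on the input on $J$. Together with the input outside $J$, it determines a distribution whose log-probabilities are within $1/L$ of the model's.

**The summary is uninformative.** Condition on a far pair $(i,t)$ with $i\in M$. Then $x=w_J$ is uniform and $w_i=x_{i'}$. The input outside $J$ reveals $x_{V\setminus\{i'\}}$ and nothing else about $x$. Here $V\subseteq J$ contains each position independently with probability $1-\rho$, independently of the mask on $J$. The expected loss at $i$ is thus at least $\log2-\Delta_{i,i'}-1/L$, where
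$$\Delta_{i,j}=\mathbb E_{V,\,M\cap J}\ I(x_j;Y_i\mid x_{V\setminus\{j\}}).$$
This quantity does not depend on $t$. Since the bits of $x$ are independent,
$$\rho\sum_{j\in J}\Delta_{i,j}=\mathbb E\sum_{j\in J\setminus V}I(x_j;Y_i\mid x_V)\le\mathbb E\,I(x_{J\setminus V};Y_i\mid x_V)=o(L).$$
For fixed $i$, different values of $t$ give different $i'$. The average loss over far pairs is therefore at least $\log2-o(1)$.

Both the model's loss and $h_t(\rho)$ are averages over all pairs $(i,t)$. A far pair contributes $\rho\log2$ to $h_t(\rho)$. On every other pair, the model's loss is at least the contribution to $h_t(\rho)$. The loss thus exceeds $h_t(\rho)$ by at least $\frac18(1-\rho)\log2-o(1)$, and (5) completes the proof. ∎

## B Missing Proofs in Section 4

We use two classical results.

- **Håstad (1986).** An $\mathsf{AC}^0$ family agrees with parity on at most a $1/2+o(1)$ fraction of inputs.
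- **Barrington (1989).** Let $x\ne1$ be an element of the alternating group $\mathsf A_5$. Every language in $\mathsf{NC}^1$ has polynomial-length sequences of group elements, each determined by one input bit, whose product is $x$ on accepted inputs and $1$ on rejected inputs.

### B.1 Proof of Theorem 4.1

**The grammar.** The words are the elements of $\mathsf A_5$, with pre-terminals $X_c\to c$. Fix an element $\iota$ of order two. For all $x,c\in\mathsf A_5$, include the following rules, each with probability $1/120$:
$$A_x\to A_{xc^{-1}}X_c,\qquad A_x\to X_{xc^{-1}}X_c,\qquad B_x\to X_cB_{c^{-1}x},\qquad B_x\to X_cX_{c^{-1}x}.$$
The root has the rules of $A_1$ and of $B_\iota$, with their probabilities halved.

Let $\mu_x$ be the uniform distribution on strings of length $L$ with product $x$. With probability $1/2$, the sentence has law $\mu_1$ and a left-branching tree. Otherwise it has law $\mu_\iota$ and a right-branching tree. The grammar is unambiguous, and for $2\le j<L$ the span $[1,j]$ is a constituent exactly when the product is $1$.

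**Randomization** (Kilian, 1988). Let $z_0=z_L=1$, and let $z_1,\dots,z_{L-1}$ be independent and uniform. The map $y_i\mapsto z_{i-1}^{-1}y_iz_i$ turns any string with product $x$ into a sample from $\mu_x$.

**Part 1.** Given uniform bits $v_1,\dots,v_L$, randomize the string $(\iota^{v_1},\dots,\iota^{v_L})$. The result is a sample from the grammar, and it is left-branching exactly when $\sum v_i$ is even. By Theorem 3.1, the probe is an $\mathsf{AC}^0$ function of the model's input. Fixing the best values of the $z_i$, and of the mask if one is applied, gives an $\mathsf{AC}^0$ circuit that predicts parity at least as accurately as the probe. Håstad's theorem applies.

**A common reduction.** Suppose a $\mathsf{TC}^0$ family computes $f(w)\in[0,1]$. Suppose also that for all large $L$ there are $x\ne y$ for which the means of $f$ under $\mu_x$ and $\mu_y$ differ by at least a fixed positive constant. We claim that $\mathsf{TC}^0=\mathsf{NC}^1$.

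Take a language in $\mathsf{NC}^1$ and apply Barrington's theorem with $x^{-1}y$. Prepend $x$, and pad with identities to a polynomial length $L$ that exceeds the input length. The product is $y$ on accepted inputs and $x$ on rejected ones. Average $f$ over $O(L)$ independent randomizations and threshold the result. By Hoeffding's inequality, the error probability is below $2^{-L}$, so some fixed choice of randomness works for all inputs. The resulting circuits are in $\mathsf{TC}^0$.

**Part 2.** A parser outputs an indicator for each span, and F1 is computed on spans of length $2,\dots,L-1$. The left-branching and right-branching trees share no such span. Hence the F1 scores of any binary tree against these two trees sum to at most $1$.

Let $f(w)$ be the F1 of the output against the left-branching tree. This is a normalized count, so it is computable in $\mathsf{TC}^0$. Expected F1 of at least $1/2+\xi$ implies $\mathbb E_{\mu_1}f-\mathbb E_{\mu_\iota}f\ge2\xi$, and the reduction applies.

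**Part 3.** Given all other words, the masked word takes one of two equally likely values, so the optimal loss is $\log2$.

Suppose a $\mathsf{TC}^0$ predictor has loss at most $\log60-\xi$. Then it does so at some fixed position $i$. Let $f(w)=q_i(w_i)$, computed with position $i$ masked. By Jensen's inequality, the mean of $f$ under $(\mu_1+\mu_\iota)/2$ is at least $e^\xi/60$. Under the uniform distribution on all strings, which is the average of the $\mu_x$, its mean is $1/60$. So two of the means $\mathbb E_{\mu_x}f$ differ by at least $\xi/60$, and the reduction applies. ∎
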